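\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}

\begin{frontmatter}

\title{Lower Bounds and a Speedup for a Ramshaw-Mesina Iteration in Planar Rotating Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\c{C}{\i}b{\i}k and Layton put the Ramshaw-Mesina regularization in place of Uzawa's pressure update and saw no speedup. They suggested looking for one with the velocity solve reduced to a Richardson step. We prove that there is one for the no-slip Stokes problem with Coriolis term $\omega u^\perp$, $\omega$ large, on every bounded Lipschitz planar domain. With the Richardson step preconditioned by the Laplacian, the iteration is
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
\text{Step 1:} & -\triangle (u^{n+1}-u^n)=\tau_n\bigl(f+\triangle u^n-\omega (u^n)^\perp-\nabla p^{n}\bigr),\\[3pt]
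\text{Step 2:} & p^{n+1}-p^{n}+\beta\nabla\cdot(u^{n+1}-u^{n})+\alpha^{2}\nabla\cdot u^{n+1}=0.
\end{array}
\right.
\end{equation}
With suitable constants $\alpha,\beta$ and two values of $\tau_n$, it reduces every error by a factor $\varepsilon$ in $O(\log(\omega/\varepsilon))$ steps. Both ingredients are needed. For any parameter sequences fixed in advance, halving the worst-case error takes at least $c\,\omega^{1/2}$ steps if Step 1 is an exact solve. It takes at least $c\,\omega^{2/5}$ steps if $\beta=0$, and $c\,\omega^2$ if in addition the domain is a disc. With constant parameters, the best spectral radius is $1-\Theta(\omega^{-1})$ for (\ref{system}) and $1-\Theta(\omega^{-2})$ for the exact solve.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Ramshaw and Mesina \cite{RM91} combined artificial compression with a penalty term in the equation
\[
p_t+\beta\nabla\cdot u_t+\alpha^2\nabla\cdot u=0,
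\]
and found that incompressibility was reached much sooner. \c{C}{\i}b{\i}k and Layton \cite{CL24} used its discrete form, Step 2 of (\ref{system}), in the Uzawa iteration for the Stokes problem. They proved convergence for $\beta\ge0$ and $\beta+\alpha^2<1/M$, where $M$ is the norm of the Schur complement. In their test the $\beta$ term saved no iterations. They attributed the earlier gains to explicit time stepping and proposed to examine Step 2 together with a Richardson step for the velocity.

We give a flow problem on which their explanation can be proved. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $\omega\ge1$ and $u^\perp=(-u_2,u_1)$, and consider
\begin{equation}\label{problem}
-\triangle u+\omega u^\perp+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0.
\end{equation}
The parameter $\omega$ is an inverse Ekman number. We compare three iterations:
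\begin{itemize}
\item[(RM)] the iteration (\ref{system}), with $u^n|_{\partial\Omega}=0$;
\item[(AH)] its special case $\beta=0$, the Arrow-Hurwicz iteration;
\item[(EX)] the iteration of \cite{CL24}, in which Step 1 is the exact solve
\[
-\triangle u^{n+1}+\omega(u^{n+1})^\perp+\nabla p^n=f,\qquad u^{n+1}|_{\partial\Omega}=0.
\]
\end{itemize}
The parameters may depend on $n$, $\omega$ and $\Omega$, but not on the initial error. Errors are measured in $H_0^1\times L^2$.

Section 2 proves that (RM) reaches tolerance $\varepsilon$ in $O(\log(\omega/\varepsilon))$ steps when short Richardson steps are interrupted by an occasional long one. Section 3 proves that no choice of parameters lets (EX) or (AH) halve the worst-case error in fewer than $c\,\omega^{1/2}$ or $c\,\omega^{2/5}$ steps, respectively. It also shows that, with constant parameters, the best asymptotic number of steps per digit has exact order $\omega$ for (RM) and $\omega^2$ for (EX). Section 4 treats the disc, where (AH) needs order $\omega^2$ steps even with variable parameters. In particular, replacing the exact velocity solve by a cheaper step lowers the number of iterations by an unbounded factor.

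In the plane the Coriolis force of a divergence-free field is a gradient, so the velocity in (\ref{problem}) is a Stokes velocity. The lower bounds therefore concern the iterations, not an intrinsic difficulty of (\ref{problem}). The convergence theorem also allows a bounded amount of convection, at the cost of one more logarithm.

\textbf{Some related work}. The Arrow-Hurwicz iteration for flow problems is treated by Temam \cite{T77}, and recent convergence conditions are given by Badea \cite{Ba26}. Upper bounds for Uzawa and inexact Uzawa iterations on nonsymmetric problems, quadratic in the size of the skew part, are standard; see Bramble, Pasciak and Vassilev \cite{BPV00}. The closest earlier work we know is that of Bychenkov \cite{By05}, of which we have seen only the abstract. It estimates the spectral radius of a three-parameter extension of Arrow-Hurwicz, with constant parameters, in terms of the skew part. Geredeli, Rebholz, Vargun and Zytoon \cite{GRVZ22} improve Arrow-Hurwicz by an implicit grad-div term. Ramirez and Lacoste-Julien \cite{RL25} show that updates like Step 2 amount to an explicit augmented Lagrangian term, and we use that change of variables once. Pressure preconditioners adapted to rotation, as in Olshanskii \cite{O99}, are another remedy, and our bounds for (EX) do not apply to them. We know of no earlier lower bounds that separate (RM) from both (AH) and (EX).

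Three tools are borrowed. The norm in Section 2 is the one used by He and Yuan \cite{HY12} for the method of Chambolle and Pock \cite{CP11}. Volume arguments for descent-ascent methods appear in Cheung and Piliouras \cite{ChP19}, and Bailey \cite{B21} notes that alternating updates preserve volume for any step sizes. The flat polynomial in Section 3 is the one behind Daubechies' wavelets \cite{D92}.

\section{Proof of convergence}

Let $\mathbf V,P$ be real Hilbert spaces, with inner products $(\cdot,\cdot)$ and norms $|\cdot|$. They are complexified when spectra or Fourier transforms are used. Let $B:\mathbf V\to P$ have Hilbert space adjoint $B^*$, with
\begin{equation}\label{infsup}
m|q|^2\le|B^*q|^2\le|q|^2\quad\text{for all }q\in P,\qquad 0<m\le1.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker B$. Let $A=I+N$, where $N$ is skew-adjoint and
\begin{equation}\label{skew}
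\|N\|\le R,\qquad \|\Pi N\Pi\|\le R_0,\qquad R\ge1.
\end{equation}
From now on $u^n,p^n$ denote \emph{errors}. For (RM) they satisfy
\begin{equation}\label{errors}
\left\{
\begin{array}{l}
u^{n+1}=u^n-\tau_n(Au^n+B^*p^n),\\[2pt]
p^{n+1}=p^n+\beta_nB(u^{n+1}-u^n)+\alpha_n^2Bu^{n+1}.
\end{array}
\right.
\end{equation}
For (EX) the first line is replaced by $Au^{n+1}+B^*p^n=0$. Write $E_n$ for the map $(u^0,p^0)\mapsto(u^n,p^n)$, and use the norm $\|(u,p)\|^2=|u|^2+|p|^2$.

For (\ref{problem}) we take $\mathbf V=H_0^1(\Omega)^2$ with $|u|=\|\nabla u\|_{L^2}$, $P=L_0^2(\Omega)$ and $B=-\nabla\cdot$. With the Dirichlet Laplacian,
\[
B^*p=(-\triangle)^{-1}\nabla p,\qquad N=\omega T,\qquad Tu=(-\triangle)^{-1}u^\perp.
\]
Then (\ref{infsup}) is the inf-sup condition \cite{GR86} together with $\|\nabla\cdot u\|_{L^2}\le|u|$. The operator $T$ is compact, injective and skew-adjoint. Moreover,
\begin{equation}\label{gradient}
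\Pi T\Pi=0.
\end{equation}
Indeed, extend $u,v\in\ker B$ by zero. Their Fourier transforms at $\xi$ are both multiples of $\xi^\perp$, so $\int u^\perp\cdot v=0$ by Plancherel's theorem. Thus (\ref{skew}) holds with $R=\omega\max\{1,\|T\|\}$ and $R_0=0$. Adding a convection term $b\cdot\nabla u$, with $b$ bounded and divergence-free, gives an $R_0$ that depends on $b$ and $\Omega$ but not on $\omega$.

Put $\tau_*=1/(1+R_0^2)$. The \emph{cyclic schedule} $(\tau,\ell)$ takes $\tau_n=\tau_*$ when $n$ is a multiple of $\ell+1$, and $\tau_n=\tau$ otherwise.

\begin{theorem}\label{upper}
Assume (\ref{infsup}) and (\ref{skew}). There are $\varphi_0,C>0$, depending only on $m$ and $R_0$, such that the following hold for (\ref{errors}) with $\alpha_n^2=\beta_n=1/(4\tau)$ and every $0<\varepsilon<1$.
\begin{itemize}
\item[(a)] If $\tau_n=\tau=\varphi_0/R$ for all $n$, then $\|E_n\|\le CR(1-\tau/4)^n$.
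\item[(b)] If $\tau=\varphi_0/R$, there is a cyclic schedule $(\tau,\ell)$ with $\|E_n\|\le\varepsilon$ for all $n\ge C\log(2R)\log(2R/\varepsilon)$.
\item[(c)] If $R_0=0$ and $\tau=\varphi_0/R^2$, there is a cyclic schedule $(\tau,\ell)$ with $\|E_n\|\le\varepsilon$ for all $n\ge C\log(2R/\varepsilon)$.
\end{itemize}
In (b) and (c), $\ell\le C\log(2R)$ and $\ell$ does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Put $\varphi=\tau R$. In all cases $\tau\le\varphi\le\varphi_0$, and we require $\varphi_0\le\tau_*$. Constants depend only on $m$ and $R_0$.

\emph{Change of variables.} Let $H=B^*(BB^*)^{-1}$. Then $BH=I$, $B^*H^*=I-\Pi$ and $\|H\|\le m^{-1/2}$. Put $D=B/2$ and
\[
y=\Pi u,\qquad v=(I-\Pi)u,\qquad q=2\tau(p+H^*Ny).
\]
Thus $q$ measures how far the pressure is from balancing the force $Ny$. A step with $\tau_n=t$ becomes
\begin{equation}\label{split}
\begin{aligned}
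y^+&=\bigl(I-t(I+\Pi N\Pi)\bigr)y-t\Pi Nv,\\
v^+&=v-(t/\tau)D^*q-t\bigl(v+(I-\Pi)Nv\bigr),\\
q^+&=q+D(2v^+-v)+2\tau H^*N(y^+-y).
\end{aligned}
\end{equation}

\emph{The principal part is a contraction.} On $(\ker B)^\perp\times P$ define $F(v,q)=(v',q')$ by
\[
v'=v-D^*q,\qquad q'=q+D(2v'-v),
\]
and put $\|(v,q)\|_*^2=|v|^2-2(Dv,q)+|q|^2$. Since $\|D\|\le1/2$, this form lies between $\frac12$ and $\frac32$ times $|v|^2+|q|^2$. Let $\zeta=(v,q)$ and $F\zeta-\zeta=(\delta v,\delta q)$. Then
\begin{equation}\label{increment}
\delta v-D^*\delta q=-D^*q',\qquad \delta q-D\delta v=Dv'.
\end{equation}
Pair these equations with $v'$ and $q'$ and add. The result is $(F\zeta-\zeta,F\zeta)_*=0$, so
\[
\|\zeta\|_*^2=\|F\zeta\|_*^2+\|F\zeta-\zeta\|_*^2.
\]
By (\ref{infsup}) and (\ref{increment}),
\[
\tfrac m4\bigl(|v'|^2+|q'|^2\bigr)\le|Dv'|^2+|D^*q'|^2\le\tfrac94\bigl(|\delta v|^2+|\delta q|^2\bigr).
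\]
Hence $\|F\zeta\|_*^2\le(27/m)\|F\zeta-\zeta\|_*^2$, and therefore
\[
\|F\|_*\le(1+m/27)^{-1/2}=:1-3\kappa.
\]

\emph{One step.} Put $Y=|y|$ and $Z=\|(v,q)\|_*/\tau$, so that $|v|,|q|\le\sqrt2\,\tau Z$. For $0<t\le\tau_*$, skew-adjointness gives
\[
\|I-t(I+\Pi N\Pi)\|^2\le(1-t)^2+t^2R_0^2\le1-t.
\]
For a short step, $t=\tau$, (\ref{split}) gives $|y^+-y|\le C\tau(Y+\varphi Z)$. It follows that $(v^+,q^+)$ differs from $F(v,q)$ by at most $C\tau\varphi(Y+Z)$. So for some constant $K$, and for $\varphi_0\le\kappa/K$,
\begin{equation}\label{short}
Y^+\le(1-\tau/2)Y+K\tau\varphi Z,\qquad Z^+\le(1-2\kappa)Z+K\varphi Y.
\end{equation}
For a long step, $t=\tau_*$, (\ref{split}) gives $|v^+|\le CZ$ and $|y^+-y|\le2Y+C\varphi Z$. With $\theta=(1-\tau_*)^{1/2}$ and $K$ enlarged if necessary,
\begin{equation}\label{long}
Y^+\le\theta Y+K\varphi Z,\qquad Z^+\le K(Y+Z)/\tau.
\end{equation}
The definitions also give
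\begin{equation}\label{equiv}
Y+\tau Z\le C\|(u,p)\|,\qquad \|(u,p)\|\le C(RY+Z).
\end{equation}

\emph{Short steps only.} Let $\Psi=Y+(K\tau\varphi/\kappa)Z$. Take $\varphi_0$ so small that $K^2\varphi_0^2\le\kappa/4$ and $\varphi_0\le4\kappa$. By (\ref{short}),
\[
\Psi^+\le\Bigl(1-\frac\tau2+\frac{K^2\tau\varphi^2}{\kappa}\Bigr)Y+(1-\kappa)\frac{K\tau\varphi}{\kappa}Z\le\Bigl(1-\frac\tau4\Bigr)\Psi.
\]
When $\varphi=\varphi_0$, (\ref{equiv}) gives $\Psi\le C\|(u,p)\|$ and $\|(u,p)\|\le CR\Psi$. This proves (a).

\emph{One cycle.} Let $\ell$ be the least integer with $(1-2\kappa)^\ell\le\tau\varphi$. In both (b) and (c), $\ell+1\le C\log(2R)$. Let $U$ be the value of $Y+Z$ just before a long step. Just after it, (\ref{long}) gives $\Psi\le(\theta+C\varphi)U$ and $Z\le KU/\tau$. Short steps do not increase $\Psi$. So after $j\le\ell$ of them, (\ref{short}) gives
\[
Y\le(\theta+C\varphi)U,\qquad Z\le(1-2\kappa)^jKU/\tau+C\varphi U.
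\]
Thus $Y+Z\le CU/\tau$ throughout the cycle, and $Y+Z\le(\theta+K_1\varphi)U$ at its end, for a constant $K_1$. Together with (\ref{equiv}) this yields
\[
\|E_n\|\le CR\tau^{-2}(\theta+K_1\varphi)^{\lfloor n/(\ell+1)\rfloor}.
\]
Finally require $K_1\varphi_0\le(1-\theta)/2$. In case (b) the factor per cycle is at most $(1+\theta)/2<1$, which gives the claim. In case (c), $\theta=0$ and $\varphi=\varphi_0/R$, so the factor is at most $1/(2R)$. Then $\|E_n\|\le CR^6e^{-cn}$ for a constant $c>0$, and (c) follows.
\end{proof}

\section{Proof of the lower bounds}

We return to (\ref{problem}). Constants now depend only on $\Omega$. After a translation, $\Omega$ contains a closed disc $|x|\le\delta$. Write $L=-\triangle$ and $\nabla^\perp\psi=(\nabla\psi)^\perp$, and let $S=BA^{-1}B^*$ be the Schur complement. Fourier transforms are unitary on $L^2(\mathbb R^2)$.

The first theorem puts no restriction on the size or sign of the parameters. Its proof constructs errors that stay compactly supported for $n$ steps, so that the boundary plays no part.

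\begin{theorem}\label{lower}
There is $c=c(\Omega)>0$ such that, for all real parameter sequences,
\begin{itemize}
\item[(a)] (AH) has $\|E_n\|\ge1/2$ whenever $1\le n\le c\,\omega^{2/5}$;
\item[(b)] (EX) has $\|E_n\|\ge1/2$ whenever $1\le n\le c\,\omega^{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $X_j=\{L^j\psi:\psi\in C_c^\infty(\Omega)\}$. For $j\ge1$ the map $L^{-1}:X_j\to X_{j-1}$ agrees both with the Dirichlet inverse and with the Fourier multiplier $|\xi|^{-2}$. We let $(d,w,p)\in X_1^3$ stand for the error with pressure $p$ and velocity
\[
u=\nabla L^{-1}d+\nabla^\perp L^{-1}w.
\]
Then $Bu=d$ and $|u|^2=\|d\|_{L^2}^2+\|w\|_{L^2}^2$. For $j\ge1$, one step of (AH) maps $X_{j+1}^3$ into $X_j^3$. On Fourier transforms it acts, with $r=\omega/|\xi|^2$, by
\begin{equation}\label{symbol}
d^+=(1-\tau)d+\tau rw-\tau p,\qquad w^+=(1-\tau)w-\tau rd,\qquad p^+=p+\alpha^2d^+.
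\end{equation}
The pressure update is a shear. The determinant of this $3\times3$ map is therefore
\begin{equation}\label{det}
(1-\tau)^2+\tau^2r^2\ge(1+r^{-2})^{-1}\qquad\text{for all real }\tau,\alpha^2.
\end{equation}

We next find an element of $X_{n+1}$ with frequencies of size $O(n)$. Suppose that $\chi\in C_c^\infty(|x|<\delta)$ is radial and that
\begin{equation}\label{moments}
\int\chi\,|x|^{2i}\,dx=0,\qquad 0\le i\le n.
\end{equation}
Since $\chi$ is radial with mean zero, its Newtonian potential is again a radial function in $C_c^\infty(|x|<\delta)$. Integration by parts shows that the potential satisfies (\ref{moments}) for $0\le i\le n-1$. By induction, $\chi\in X_{n+1}$.

Divide $\delta/2<|x|<\delta$ into $n+2$ annuli of equal width, and place a rescaled copy of one fixed radial profile in each. These bumps have disjoint supports. Hence every linear combination satisfies $\|\nabla\chi\|_{L^2}\le k_0\|\chi\|_{L^2}$ with $k_0=Cn$. There are only $n+1$ conditions in (\ref{moments}), so some combination with $\|\chi\|_{L^2}=1$ satisfies them all. By Chebyshev's inequality, at least $3/4$ of the mass of $|\hat\chi|^2$ lies in $|\xi|\le2k_0$.

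Let $M_n(\xi)$ be the product of the first $n$ matrices (\ref{symbol}). Apply $E_n$ to the three unit errors $(\chi,0,0)$, $(0,\chi,0)$ and $(0,0,\chi)$, and add the squared norms. The Frobenius norm of a $3\times3$ matrix satisfies $\|M\|_F^2\ge3|\det M|^{2/3}$. So (\ref{det}) gives
\[
\|E_n\|^2\ge\frac13\int\|M_n(\xi)\|_F^2\,|\hat\chi|^2\,d\xi\ge\frac34\Bigl(1+\frac{16k_0^4}{\omega^2}\Bigr)^{-2n/3}\ge\frac34e^{-11nk_0^4/\omega^2}.
\]
This exceeds $1/4$ when $11nk_0^4\le\omega^2$, which holds for $n\le c\,\omega^{2/5}$.
\end{proof}

\begin{proof}[Proof of (b)]
Given $p^0$, choose $u^0=-A^{-1}B^*p^0$, so that $|u^0|\le|p^0|$. With $p^{-1}=p^0$,
\[
p^{j+1}=p^j-\beta_jS(p^j-p^{j-1})-\alpha_j^2Sp^j.
\]
Hence $p^n=Q(S)p^0$ for a real polynomial $Q$ of degree at most $n$ with $Q(0)=1$. Also $\|E_n\|\ge\|Q(S)\|/\sqrt2$. It suffices to prove $\|Q(S)\|\ge3/4$ for every such $Q$.

Let $\psi\in C_c^\infty(\Omega)$ have mean zero, and let $p=(L^2+\omega^2)\psi$. The field $u=-\nabla L\psi+\omega\nabla^\perp\psi$ solves $Lu+\omega u^\perp+\nabla p=0$. So $Sp=\nabla\cdot u=L^2\psi$. Repeating this, we find that
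\begin{equation}\label{local}
p=(L^2+\omega^2)^n\psi\quad\Longrightarrow\quad\widehat{Q(S)p}=Q\bigl(s(|\xi|)\bigr)\hat p,\qquad s(k)=\frac{k^4}{k^4+\omega^2}.
\end{equation}
We construct such a $p$ at frequencies where $Q$ is not small.

\emph{A band of frequencies.} The function $Q(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2n$. Its maximum modulus is at least $1$ and is attained in $[0,\pi/2]$. By Bernstein's inequality, its derivative is at most $2n$ times that maximum. So $|Q(\sin^2\vartheta)|\ge0.9$ on an open subinterval of $(0,\pi/2)$ of length $1/(20n)$.

For $k=(\omega\tan\vartheta)^{1/2}$ we have $s(k)=\sin^2\vartheta$ and $dk/d\vartheta\ge\sqrt\omega/2$. Therefore there is $k_*$ such that
\[
|Q(s(k))|\ge0.9\quad\text{for }|k-k_*|\le a,\qquad k_*\ge a:=\frac{\sqrt\omega}{100n}\ge\frac1{100c}.
\]

\emph{A wave packet.} Fix a real nonzero $\eta\in C_c^\infty(|x|<\delta/2)$, and let
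\[
p_*=k_*^{-1}\partial_1\bigl(\eta e^{ik_*x_1}\bigr)=\eta_*e^{ik_*x_1},\qquad \eta_*=i\eta+k_*^{-1}\partial_1\eta.
\]
Then $p_*$ has mean zero. For $k_*\ge1$ we have $\|\eta_*\|_{L^2}\ge\|\eta\|_{L^2}$ and $\|\nabla\eta_*\|_{L^2}\le C\|\eta_*\|_{L^2}$. If $c$ is small, Chebyshev's inequality shows that the $L^2$ norm of $\hat p_*$ on the ball $|\xi-(k_*,0)|\le a$ is at least $0.9|p_*|$.

\emph{A small correction.} Let $\sigma=2\pi(2/\omega)^{1/2}$ and
\[
G(\lambda)=\frac{\cos(\sigma\sqrt\lambda)}{\cosh2\pi},\qquad \Phi(t)=1-\frac{\int_0^t\bigl(\mu(1-\mu)\bigr)^n\,d\mu}{\int_0^1\bigl(\mu(1-\mu)\bigr)^n\,d\mu}.
\]
The function $G$ is entire, $G(\pm i\omega)=1$, and $|G(\lambda)|\le0.01$ for $\lambda\ge0$. The polynomial $\Phi$ has degree $2n+1$ and is divisible by $(1-t)^n$. The integral in its denominator is at least $4^{-n}/(2n+1)$. So for real $|t|\le0.01$,
\[
|\Phi(t)-1|\le0.01\,(2n+1)(0.0404)^n\le0.01.
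\]

It follows that $\Phi(G(\lambda))/(\lambda^2+\omega^2)^n$ is entire. It is bounded by a constant, depending on $n$ and $\omega$, times $\exp((2n+1)\sigma|\operatorname{Im}\sqrt\lambda|)$. For $\xi\in\mathbb C^2$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. Define
\[
\hat\psi(\xi)=\frac{\Phi(G(\xi\cdot\xi))}{((\xi\cdot\xi)^2+\omega^2)^n}\,\hat p_*(\xi).
\]
The Paley-Wiener theorem \cite[Theorem 7.3.1]{H83} says that the transforms of smooth functions supported in $|x|\le\varrho$ are exactly the entire functions that are $O((1+|\xi|)^{-j}e^{\varrho|\operatorname{Im}\xi|})$ for every $j$. Hence $\psi$ is smooth and supported in $|x|\le\delta/2+(2n+1)\sigma$. This radius is less than $\delta$ when $n\le c\sqrt\omega$ with $c$ small. Also $\hat\psi(0)=0$.

Thus (\ref{local}) applies to $p=(L^2+\omega^2)^n\psi$, whose transform is $\Phi(G(|\xi|^2))\hat p_*$. We obtain
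\[
|Q(S)p|\ge0.9\cdot0.99\cdot0.9\,|p_*|,\qquad |p|\le1.01\,|p_*|.
\]
So $\|Q(S)\|\ge3/4$.
\end{proof}

Combining Theorem \ref{lower} with Theorem \ref{upper}(c) gives the separation.

\begin{corollary}
On every bounded Lipschitz planar domain, the least number of steps in which (RM) can halve every error for (\ref{problem}) is $O(\log\omega)$ as $\omega\to\infty$. For (AH) it is at least $c\,\omega^{2/5}$, and for (EX) it is at least $c\,\omega^{1/2}$.
\end{corollary}

For constant parameters the orders can be found exactly for (RM) and (EX). Let $\rho$ be the spectral radius of $E_1$. For each iteration put $\Gamma=1-\inf\rho$, where the infimum is over all constant real parameters.

\begin{theorem}\label{constant}
There are $c,C,\omega_0>0$, depending only on $\Omega$, such that for $\omega\ge\omega_0$,
\[
\frac c\omega\le\Gamma_{\rm RM}\le\frac C\omega,\qquad \frac c{\omega^2}\le\Gamma_{\rm EX}\le\frac C{\omega^2},\qquad \frac c{\omega^2}\le\Gamma_{\rm AH}.
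\]
\end{theorem}

\begin{proof}
\emph{Attainable rates.} For (RM), use Theorem \ref{upper}(a). The other two rates are standard, and we include the short arguments. Put $\Lambda=1+R^2$.

For (EX) take $\beta=0$ and $\alpha^2=1$. With $u=A^{-1}B^*p$ we have $(Sp,p)=|u|^2$, $|Sp|\le|u|$ and $m|p|^2\le\Lambda|u|^2$. So $S$ is invertible, and $\rho^2\le\|I-S\|^2\le1-m/\Lambda$.

For (AH) take $\tau=1/\Lambda$ and $\alpha^2=1/2$. Square the identities $u^++\tau B^*p=(I-\tau A)u$ and $p^+=p+Bu^+/2$, and eliminate $(Bu^+,p)$. This gives
\[
(1-\tau/2)|u^+|^2+2\tau|p^+|^2\le(1-\tau)|u|^2+2\tau(1-m\tau/2)|p|^2.
\]
Hence $\rho^2\le1-m/(2\Lambda)$.

\emph{Two preliminary facts.} Let $W\ne0$ be a compact normal operator. Then every operator sufficiently close to $W$ in norm has an eigenvalue of modulus at least $\|W\|/2$. This holds because the Riesz projection around an eigenvalue of $W$ of largest modulus keeps its finite rank under small perturbations \cite[Section IV.3]{K95}.

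Next choose $\psi_k\in C_c^\infty(\Omega)$ with disjoint supports and $\|L\psi_k\|_{L^2}=1$. Put $v_k=\nabla\psi_k$, $y_k=\nabla^\perp\psi_k$ and $d_k=L\psi_k$. Each of these sequences is orthonormal. Since $T$ is compact,
\begin{equation}\label{weyl}
By_k=0,\quad Bv_k=d_k,\quad B^*d_k=v_k,\quad Tv_k\to0,\quad Ty_k\to0.
\end{equation}

\emph{The limit for (RM).} Suppose $\rho<1$. By (\ref{weyl}), the errors $(y_k,0)$ are approximate eigenvectors for $1-\tau$. So $\rho\ge|1-\tau|$ and $0<\tau<2$. Put $b=\tau\beta$ and $g=\tau\alpha^2$, and use $\tau p$ as the pressure variable. On the span of $(v_k,0)$ and $(0,d_k)$ the iteration acts, up to an error tending to zero, by
\[
\begin{pmatrix}1-\tau&-1\\ g-\tau(b+g)&1-b-g\end{pmatrix}.
\]
The eigenvalues of this matrix thus lie in the spectrum of $E_1$. Its trace is $2-\tau-b-g$ and its determinant is $1-\tau-b$. Hence $|b+g|\le4$ and $|b|\le2$.

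With $\tilde p=\tau p-(b+g)Bu$, the iteration reads
\[
u^+=-\tau\omega Tu+(1-\tau)u-(b+g)B^*Bu-B^*\tilde p,\qquad \tilde p^+=\tilde p+gBu.
\]
This is $-\tau\omega\operatorname{diag}(T,0)$ plus an operator whose norm is bounded by an absolute constant. By the first fact, for large $\tau\omega$ it has an eigenvalue of modulus at least $\tau\omega\|T\|/2>1$. Therefore $\tau\omega\le C$, and $\rho\ge1-\tau\ge1-C/\omega$.

\emph{The limit for (EX).} Let $s$ be an approximate eigenvalue of $S$, and let $z\ne0$ be a root of
\begin{equation}\label{char}
z^2-z+s\bigl((\beta+\alpha^2)z-\beta\bigr)=0.
\end{equation}
The errors $(-z^{-1}A^{-1}B^*p,\,p)$, with $p$ running through approximate eigenvectors for $s$, show that $z$ is in the spectrum of $E_1$. The two roots satisfy $z_1z_2=-s\beta$ and
\begin{equation}\label{vieta}
(1-z_1)(1-z_2)=s\alpha^2,\qquad (1-z_1)+(1-z_2)=1+s(\beta+\alpha^2).
\end{equation}
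Suppose $\rho<1$. By (\ref{weyl}), $Sd_k-d_k\to0$, so we may take $s=1$. This gives $|\beta|<1$ and $|\alpha^2|<4$.

We now find a small eigenvalue of $S$. Given $d\in P$, let $u=Hd-\omega\Pi THd$. Then $Bu=d$, and $\Pi Au=0$ by (\ref{gradient}). So $Au=B^*p$ with $p=H^*Au$, and $Sp=d$. Expanding $H^*Au$ gives
\[
S^{-1}=\omega^2W+\omega H^*TH+H^*H,\qquad W=(\Pi TH)^*(\Pi TH).
\]
The operator $W$ is compact and self-adjoint. To see that $W\neq0$, note that $T\Pi\ne0$ and $\Pi T\Pi=0$. Thus $(I-\Pi)T\Pi\ne0$, and so $\Pi T(I-\Pi)\ne0$. The range of $H$ is the range of $I-\Pi$, so $\Pi TH\ne0$.

Since $\omega^{-2}S^{-1}\to W$ in norm, for large $\omega$ the operator $S$ has an eigenvalue with $|s|\le2/(\|W\|\omega^2)\le1/20$. For this $s$, the sum in (\ref{vieta}) has modulus at least $1/2$. One factor $1-z_i$ then has modulus at least $1/4$, so the other has modulus at most $16|s|$. Therefore $\rho\ge1-16|s|\ge1-C/\omega^2$.
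\end{proof}

\section{An exactly solvable test}

On a disc the determinant (\ref{det}) can be used at one fixed frequency, and it gives the exact order for (AH). Let $J_0,J_1$ be the Bessel functions, and let $j_1\approx3.83$ be the first positive zero of $J_1$.

\begin{theorem}\label{disc}
Let $\Omega$ be the unit disc. For all real parameter sequences and all $n$, (AH) satisfies
\[
\|E_n\|\ge\bigl(1+j_1^4/\omega^2\bigr)^{-n/3}.
\]
In particular, $\|E_n\|\le\varepsilon$ requires $n\ge3j_1^{-4}\omega^2\log(1/\varepsilon)$, and $\Gamma_{\rm AH}\le j_1^4/(3\omega^2)$.
\end{theorem}

\begin{proof}
Let $\chi=J_0(j_1|x|)$. Then $L\chi=j_1^2\chi$ and $\nabla\chi$ vanishes on $\partial\Omega$, so $\chi$ has mean zero. The fields $\nabla\chi$ and $\nabla^\perp\chi$ are Dirichlet eigenfunctions of $L$ with eigenvalue $j_1^2$. Hence the errors
\[
\bigl(j_1^{-2}(d\,\nabla\chi+w\,\nabla^\perp\chi),\ p\,\chi\bigr),\qquad (d,w,p)\in\mathbb R^3,
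\]
form an invariant subspace. On it, each step is (\ref{symbol}) with $r=\omega/j_1^2$. By (\ref{det}), the restriction of $E_n$ has determinant at least $(1+r^{-2})^{-n}$. So it has an eigenvalue of modulus at least $(1+r^{-2})^{-n/3}$. The last two claims follow from $1+r^{-2}\le e^{1/r^2}$.
\end{proof}

The proof is unchanged if the pressure update is preconditioned by any real function of the Neumann Laplacian. On this subspace such a preconditioner only rescales $\alpha_n^2$.

The same subspace shows what the $\beta$ term does. With that term, the determinant of one step is
\[
(1-\tau)(1-\tau-\tau\beta)+\tau^2r^2.
\]
For $\beta=0$, explicit rotation increases volume unless $\tau=O(r^{-2})$. For $\tau\beta=1/4$, volume decreases by a fixed factor even when $\tau$ is a small multiple of $1/r$. Table \ref{tab} collects the results.

\begin{table}[H]
\centering
\small
\begin{tabular}{|l|c|c|}
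\hline
Iteration & Constant parameters: $1/\Gamma$ & Any parameters: steps to halve\\
\hline
(EX), any domain & $\Theta(\omega^2)$ & $\ge c\,\omega^{1/2}$\\
\hline
(AH), any domain & $O(\omega^2)$ & $\ge c\,\omega^{2/5}$\\
\hline
(AH), disc & $\Theta(\omega^2)$ & $\ge c\,\omega^2$\\
\hline
(RM), any domain & $\Theta(\omega)$ & $O(\log\omega)$\\
\hline
\end{tabular}
\caption{Worst-case behavior for (\ref{problem}) as $\omega\to\infty$, on bounded Lipschitz planar domains.}
\label{tab}
\end{table}

The separation of (RM) from (AH) survives discretization on any domain. Take a conforming, inf-sup stable pair with velocity space $W_h\times W_h$, and suppose that discretely divergence-free fields are exactly divergence-free. Then $R_0=0$, and Theorem \ref{upper} holds with constants that depend only on the discrete inf-sup constant.

Let $\lambda_1\le\dots\le\lambda_{\max}$ be the eigenvalues of the discrete Laplacian on $W_h$. One step of (AH) has determinant $\prod_k((1-\tau)^2+\tau^2\omega^2/\lambda_k^2)$, on a space of dimension at least $2\dim W_h$. By (\ref{det}), $\|E_n\|\ge(1+\lambda_{\max}^2/\omega^2)^{-n/2}$. So on each fixed mesh (AH) again needs order $\omega^2$ steps, though with a constant that depends on the mesh.

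\section{Conclusion}

For planar rotating Stokes flow, the suggestion in \cite{CL24} is correct. With an exact velocity solve, no constant choice of $\beta$ improves the order $\omega^2$ of the Uzawa iteration. With a Richardson step, Step 2 lowers this order to exactly $\omega$, and occasional long steps lower the iteration count to $O(\log\omega)$. If either ingredient is removed, every choice of parameters made in advance needs a power of $\omega$ steps.

We do not claim that the exponents $2/5$ and $1/2$ in Theorem \ref{lower} are sharp. In particular, it is open whether (AH) needs order $\omega^2$ steps on every domain before discretization. The speedup uses the bound on $\Pi N\Pi$, which is not uniform in $\omega$ for three-dimensional rotation. That case, and parameters chosen adaptively from the iterates, are not covered here.

\end{document}
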